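# Personalizing Many Decisions Without Knowing How They Are Related

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-armed linear contextual bandit with $d$-dimensional Gaussian contexts. Existing methods avoid paying for all $kd$ parameters by postulating a relation among the arms, such as low rank. We show that one algorithm can exploit every rotation-invariant relation without being told of any. On every instance, its regret is within logarithmic factors of that of the best policy that knows the Gram matrix of the arm parameters, plus a term $\widetilde O(k\sqrt T)$ with no polynomial dependence on $d$. This additive term is necessary. Under margin and arm-optimality conditions it becomes polylogarithmic in $T$. We also give a convex program that determines the attainable regret of each instance at each horizon, to the same precision.

## 1 Introduction

A platform that assigns one of $k$ treatments to users with $d$ covariates has $kd$ coefficients to learn. With i.i.d. contexts, regret can be logarithmic in the horizon $T$ [2, 7], but estimating the arms separately still pays for every coefficient. Treatments usually resemble one another, so data on one arm should help with the others.

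Hamidi, Bayati and Gupta [8] model this resemblance by assuming that the $k\times d$ parameter matrix $B$ has rank $r$. Their REAL-Bandit has regret of order $r^2(k+d)$, up to logarithms and problem constants. It takes the rank and a gap as inputs, and its analysis needs incoherence, margin and arm-optimality conditions.

Low rank is only one form of resemblance. Arms may be clustered or hierarchical. A few useful arms may be hidden among many arbitrary ones, or a poor arm may reveal the direction that separates two good ones. We ask how much the actual relations among the arms are worth, and whether that gain is available without modeling them.

Our benchmark is an oracle that knows the intercepts and the Gram matrix $BB^\top$. It therefore knows the rank, the singular values and all distances between arms. It lacks only the orientation of $B$ in covariate space. Writing $R_T^\star$ for its optimal regret, we construct a policy, SPAN-Bandit, that satisfies on every instance
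$$R_T\le \operatorname{polylog}(kdT)\,\big(R_T^\star+k\sqrt T\big).$$

**Contributions.** *(1) Adaptation to all structures at once:* The inequality needs no condition on rank, spectrum, incoherence or gaps. *(2) An instance-wise complexity:* We show that regret is equivalent, up to a logarithm, to a quadratic loss. This yields a convex design problem that governs both our upper bound and a lower bound for the oracle. *(3) The price of adaptation:* Every policy must pay about $k\sqrt T$ on some instance where the oracle has logarithmic regret.

The results have three limitations. Contexts are Gaussian with known mean and covariance, which is narrower than in [8]. The bound improves on the unstructured rate $\sqrt{kdT}$ only when $k\ll d$. Finally, we do not claim that the algorithm runs in time polynomial in $k$.

**Other related literature.** Low-rank and lumpable models with finitely many contexts are studied in [10, 12, 14], and a known similarity graph is used in [19]. Each of these works fixes the type of structure in advance. Asymptotic Bayes regret in high-dimensional Gaussian bandits is studied in [17].

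Instance-optimality within a fixed model class is known for asymptotic regret [9] and for policy identification [13], and [20] studies finite-time convergence to the asymptotic rate. Understanding finite-time instance-dependent regret is raised as a challenge in [9]. Our benchmark applies at every horizon, including $T<kd$.

The closest work in method is by Kong, Valiant and Brunskill [11], who estimate $BB^\top$ with about $\sqrt d$ samples per arm in order to estimate the optimal *value*. We use such an estimate to choose experiments. Regressing each arm on a learned subspace is the row-enhancement step of [8], here without rank truncation. Letting the data decide how to pool vectors goes back to Efron and Morris [5], and choosing informative tasks appears in [3]. Our pilot uses the barrier method of [1, 6, 16]. The oracle lower bound uses a van Trees argument on the orthogonal group, as in Wahl [21]. The translation argument in Lemma 1 is in the spirit of Nazarov [15].

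**Organization.** Notation is in §2, the algorithm is in §3, and the results and main proof are in §4. The appendices contain the remaining proofs.

## 2 Setting and notation

An instance consists of $\mu\in\mathbb R^k$ and $B\in\mathbb R^{k\times d}$ with rows $B_a^\top$, where $k\ge2$. In round $t$ the policy sees $X_t\sim N(0,I_d)$, selects $a_t\in[k]$, and receives
$$y_t=\mu_{a_t}+\langle B_{a_t},X_t\rangle+\varepsilon_t,\qquad \varepsilon_t\sim N(0,1).$$
All contexts and noises are independent, and $T$ is known.

For a fresh context $X$, let $Z=\mu+BX$, let $a^*$ be the smallest maximizer of $Z_a$, and put $W=\mathbb EZ_{a^*}$. A *choice* is any $[k]$-valued random variable $A$ jointly distributed with $X$. Define
$$\operatorname{reg}(A)=W-\mathbb EZ_A,\qquad p_a(A)=\mathbb P(A=a),\qquad S(A)=\mathbb E[B_AB_A^\top],\qquad S^*=S(a^*).$$
A policy $\mathcal A$ has regret $R_T(\mathcal A;\mu,B)=TW-\mathbb E\sum_{t\le T}y_t$. The matrices with the same Gram matrix as $B$ are the matrices $BO$ with $O$ orthogonal. The *oracle regret* is therefore
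$$R_T^\star=\inf_{\mathcal A}\ \sup_{O}\ R_T(\mathcal A;\mu,BO).$$

Let $f(x)=\max_a(\mu+Bx)_a$ and
$$M=\mathbb E[B_{a^*}X^\top]=\mathbb E[\nabla f(X)X^\top].$$
Gaussian integration by parts gives $M=\mathbb E[f(X)(XX^\top-I)]$, so $M$ is symmetric. It is positive semidefinite because $\partial_vf$ is nondecreasing along $v$. Its range lies in the row space of $B$. Our complexity measure is
$$\rho_n=\min_A\Big\{\operatorname{reg}(A)+\operatorname{tr}\Big[M\big(I+\tfrac ndS(A)\big)^{-1}\Big]\Big\}.\tag{1}$$
The first term is the cost of an experiment, and the second prices the uncertainty it leaves. The program is convex in the conditional law of $A$ given $X$, and weak compactness gives a minimizer. Note that $\rho_n$ is nonincreasing and $n\rho_n$ is nondecreasing.

For $0\preceq\Delta\preceq I$, the loss from not seeing a component of the context with covariance $\Delta$ is
$$\Phi(\Delta)=W-\mathbb Ef\big((I-\Delta)^{1/2}X\big).$$

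Set $L=C_0\log(kdT)$ for a sufficiently large absolute constant $C_0$, and set $\delta=L^{-4}$. The symbol $\lesssim$ hides absolute constants independent of $C_0$. A quantity is *negligible* if it is at most $(kdT)^Ce^{-cL}$ for absolute constants $C,c>0$. The choice of $C_0$ makes each such quantity below at most $T^{-2}$. *With high probability* means outside an event of negligible probability. Unmarked norms are Euclidean or operator norms.

## 3 Algorithm

SPAN-Bandit maintains a subspace $V$ of dimension $\widetilde O(k)$ and acts on the projection of the context onto $V$. Each stage first runs a pilot. It then uses the pilot data to forecast the value of possible experiments, runs the best one, and enlarges $V$.

**Features and rules.** Let $P$ be the projection onto $V^\perp$, and put $d'=\dim V^\perp$ and $B_\perp=BP$. Let $z\in\mathbb R^q$ consist of the constant $1$ and orthonormal coordinates of $(I-P)X$. Then
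$$Z=m+B_\perp X,\qquad m=\mu+B(I-P)X,$$
where $m$ is linear in $z$ and $B_\perp X$ is independent of $z$.

A *rule* is a choice generated from $z$ and independent randomness. For every choice there is a rule having the same joint law with $z$. Write $\Sigma_a(A)=\mathbb E[\mathbf 1\{A=a\}zz^\top]$. For an estimate $\hat m(z)$ of $m$, the *estimated gap* is
$$g(A)=\mathbb E[\max_a\hat m_a-\hat m_A].$$
Such expectations are over a fresh context, with the data held fixed.

**The sketch.** The next procedure measures $B_\perp$ with noise of a known scale.

> **Algorithm 1: Sketch**
>
> *Input:* $n$ rounds of a rule $\pi$, and amplitudes $0\le s_a\le\sqrt{np_a(\pi)}/L$.
>
> For each arm $a$, pulled $n_a$ times:
> 1. Set $c_t=s_ay_t/n_a$ on its rounds. If $s_a\le1$ or $\sum c_t^2>1$, reset these coefficients to zero.
> 2. Draw an independent $\widetilde X_a\sim N(0,P)$ and set $Y_a=\sum c_tPX_t+(1-\sum c_t^2)^{1/2}\widetilde X_a$.
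>
> *Output:* the matrix $Y$ with rows $Y_a^\top$.

**The forecast.** Suppose the pilot has arm probabilities $\nu_a>0$. Sketch it with $s_a=\sqrt{n\nu_a}/L$, put $D=\operatorname{diag}(s)$, and estimate $\Gamma=B_\perp B_\perp^\top$ by
$$\widehat\Gamma=D^{-1}(YY^\top-d'I)D^{-1}.$$
Weights $w\in\mathbb R^k_+$ describe an experiment that uses $w_a$ times the pilot's sample size on arm $a$. Put $\Omega=\operatorname{diag}(\sqrt{w_a/d})$ and $J=\Omega D$. The forecast value of the experiment is
$$\widehat W(w)=\mathbb E\max_a(\hat m_a+\eta_a),\qquad \eta\sim N\big(0,\ \widehat\Gamma J(I+J\widehat\Gamma J)^{-1}J\widehat\Gamma\big),$$
with $\eta$ independent of $z$. We take $\eta=0$ if $I+J\widehat\Gamma J$ is not positive definite. A rule $\pi$ and weights $w$ are *feasible* if
$$0\le w_a\le p_a(\pi)/\nu_a\ \text{ for all }a,\qquad \|w\|_\infty\big(k+\|w\|_1\big)\le dL^{-10}.\tag{2}$$
The second condition limits how far we extrapolate from the pilot.

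**The SPAN-Bandit algorithm.** Below, $\hat m^-$ and $g^-$ are the estimate and the estimated gap from the previous stage.

> **Algorithm 2: SPAN-Bandit**
>
> Start with $V=\{0\}$, $\hat m^-=0$ and $n=n_1=\lceil k^2L^8\rceil$. Repeat until round $T$:
> 1. With $\tau=L^{10}/\sqrt n$, let the rule $\pi^\circ$ maximize
> $$\mathbb E\hat m^-_\pi+\tau\sum_a\big[\log p_a(\pi)+q^{-1}\log\det\Sigma_a(\pi)\big].$$
> For $n$ rounds play the *pilot*: a uniform arm with probability $k^2L^4/n$, and $\pi^\circ$ otherwise.
> 2. For each arm, regress its pilot rewards on $z$ by least squares to obtain $\hat m_a$.
> 3. Sketch the pilot. Choose a feasible $(\pi,w)$ maximizing $\widehat W(w)-\delta L\,g(\pi)$ to within $T^{-2}$.
> 4. Play $\pi$ for $n$ rounds. Sketch them with amplitudes $s_a\sqrt{w_a}$, and add the rows of this sketch to $V$.
> 5. Set $\hat m^-=\hat m$ and double $n$.
>
> If $d<kL^2$, use $V=\mathbb R^d$ throughout, and replace steps 3 and 4 by $n$ further pilot rounds.

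The maximum in step 1 exists by weak compactness. There are at most $L/2$ stages, each adding at most $k$ dimensions. Hence $q\lesssim kL^2$ always, and $d'\ge d/2$ when $d\ge kL^2$.

## 4 Analysis

The main bound needs only a normalization.

**Assumption 1 (Parameter set).** For all $a$, $|\mu_a|\le1$ and $\|B_a\|\le1$.

In particular, every choice has regret at most $\sqrt L$. The next assumption is used only for the polylogarithmic rate. It is an analogue of Assumptions 2 and 3 of [8].

**Assumption 2 (Margin and arm optimality).** For some $\beta\ge k$, every arm has $p_a(a^*)\ge1/\beta$. Moreover, for all $x>0$, the two largest coordinates of $Z$ are within $x$ of each other with probability at most $\beta x$.

**Theorem 1.** *Under Assumption 1, the regret of Algorithm 2 satisfies*
$$R_T\lesssim L^6\,T\rho_T+L^{12}k\sqrt T\qquad\text{and}\qquad R_T\lesssim L^8R_T^\star+L^{12}k\sqrt T.$$
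*If Assumption 2 also holds, the same algorithm satisfies both bounds with $\beta^7L^{25}$ in place of $L^{12}k\sqrt T$.*

The additive term cannot be improved beyond logarithmic factors.

**Theorem 2.** *Let $3\le k\le d$. For all sufficiently large $T$ there is a finite set of instances satisfying Assumption 1 with two properties. Each has $R_T^\star\le C(k,d)\log T$. Every policy has $R_T\gtrsim k\sqrt{T/\log k}$ on at least one of them.*

**Corollary 1.** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S^*$. Under Assumption 1, up to powers of $L$ and the additive term of Theorem 1, the regret of Algorithm 2 is at most each of the following:*

1. *the minimax regret of any rotation-closed class containing the instance;*
2. *the regret on this instance of any policy whose regret is invariant under $B\mapsto BO$, even one tuned using $\mu$ and $BB^\top$;*
3. *$\sqrt{r_TdT}$, where $r_T=\sum_i\min(1,T\lambda_i/d)$;*
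4. *$d/\lambda_r$, where $r=\operatorname{rank}B$.*

For any $r$-dimensional subspace $U$ we have $r_T\le r+(T/d)\,\mathbb E\operatorname{dist}(B_{a^*},U)^2$. Thus item 3 covers approximate low rank, clusters, and a few useful arms among arbitrary others.

When $\lambda_r\gtrsim1/r$, item 4 gives $\widetilde O(rd+k\sqrt T)$ without a margin condition, and $\widetilde O(rd+\beta^7)$ under Assumption 2. The coefficient of $d$ is $r$, where [8] has $r^2$, although our dependence on $k$ is worse.

**Remark 1.** The minimizer of (1) can pull poor arms on purpose. Take $k=3$, $T=d^3$ with $d$ large, and a unit vector $v$. Let the mean rewards be $\pm\langle v,X\rangle/d$ and $-1+\langle v,X\rangle/\sqrt L$. Inserting $A=a^*$ in (1) gives only $T\rho_T\lesssim\sqrt{dT}$. Pulling the third arm with probability $\sqrt{L/T}$ gives $T\rho_T\lesssim\sqrt{LT}$.

The proof of Theorem 1 uses six lemmas, proved in Appendix A.

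**Lemma 1 (Regret is nearly quadratic).** *Write $X=X_0+X_1$ with independent centered Gaussian parts of covariances $I-\Delta$ and $\Delta$. Put $m=\mu+BX_0$ and $e=BX_1$. Then, for every $A$ jointly distributed with $(X_0,X_1)$:*

*(a)* $\tfrac12\operatorname{reg}(A)\le W-\mathbb Em_A\lesssim L\big(\operatorname{reg}(A)+\Phi(\Delta)+T^{-2}\big)$;

*(b)* $\Phi(\Delta)\le\operatorname{tr}(M\Delta)=\mathbb Ee_{a^*}\lesssim L\big(\Phi(\Delta)+T^{-2}\big)$;

*(c)* $\operatorname{tr}(M\Delta)\le\sqrt{L\operatorname{tr}(S^*\Delta)}$.

**Lemma 2 (Oracle lower bound).** *If $d\ge2k$, then $T\rho_T\lesssim L^2(R_T^\star+1)$.*

Since $\rho_T$ is rotation invariant, Theorem 1 also bounds $R_T^\star$ from above. So $R_T^\star+k\sqrt T$ and $T\rho_T+k\sqrt T$ agree up to powers of $L$. (For $d<2k$, Lemma 1(c) gives $T\rho_T\lesssim k\sqrt{LT}$.)

**Lemma 3 (Sketch).** *Suppose $d\ge kL^2$, $d'\ge d/2$ and $n\le T$. Write the output of Algorithm 1 as $Y=\operatorname{diag}(s)B_\perp+\Xi$. Let $N=\Xi\Xi^\top-d'I$, and let $\Pi$ project onto the row space of $B_\perp$. With high probability,*
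$$\|\Xi\|\lesssim\sqrt d,\quad \|\Xi\Pi\|\lesssim\sqrt{kL},\quad \max_{a,b}|N_{ab}|\lesssim\sqrt{Ld},\quad |x^\top Nx|\lesssim L\sqrt d\,\|x\|_1\|x\|_2\ \ \forall x.$$

The remaining lemmas concern one stage with $n\le T$, conditionally on its past. Define
$$\alpha_n=L^{11}k/\sqrt n,\qquad \omega=\omega_n=L^4\rho_n+\alpha_n,$$
and note that $\omega_{2n}\ge\omega_n/2$. Call the stage *good* if, at its start, $\Phi(P)\le\omega$ and every choice satisfies
$$\operatorname{reg}(A)\le C_1\big(g^-(A)+\omega\big),\qquad g^-(A)\le C_1L\big(\operatorname{reg}(A)+\omega\big).\tag{3}$$
Here $C_1\ge 1$ is an absolute constant fixed in the proof of Lemma 4.

**Lemma 4 (Pilot).** *In a good stage, the pilot has regret $\lesssim\omega$ per round. With high probability there is a number $c$ such that*
$$|\mathbb E(\hat m_A-m_A)-c|\le\delta\big(\operatorname{reg}(A)+\omega\big)\quad\text{for every choice }A.\tag{4}$$
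*On this event, (3) holds with $g$ in place of $g^-$ and $C_1/2$ in place of $C_1$.*

For weights $w$, put $H=I+J\Gamma J$, $Q=B_\perp^\top JH^{-1/2}$ and $\Delta_w=P-QQ^\top$. Then $\|Q\|\le1$. By the Woodbury identity, $\Delta_w$ vanishes on $V$ and inverts $I+B_\perp^\top J^2B_\perp$ on $V^\perp$. Equivalently,
$$u^\top\Delta_wu=\max_{v\in V^\perp}\big\{2\langle u,v\rangle-\|v\|^2-\|JBv\|^2\big\}.\tag{5}$$
The next two lemmas assume $d\ge kL^2$, a good stage, and the events of Lemmas 3 and 4 for the pilot.

**Lemma 5 (Forecast).** *Every feasible $(\pi,w)$ satisfies*
$$\big|\widehat W(w)-c-W+\Phi(\Delta_w)\big|\lesssim\delta L\omega+\delta g(\pi).$$

**Lemma 6 (A good feasible experiment).** *Some feasible $(\pi',w')$ has $g(\pi')\lesssim L\omega$ and $\Phi(\Delta_{w'})\lesssim L^{-2}\omega$.*

*Proof of Theorem 1.* If $n_1>T$, the regret is at most $T\sqrt L\lesssim\min(L^5k\sqrt T,\,k^2L^9)$. Otherwise every stage that starts has $n\le T$. We show that, with high probability, every stage is good and costs $\lesssim nL\omega_n$.

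The first stage is good because $g^-=0$ and $\omega_{n_1}\ge\sqrt L$. In a good stage, Lemma 4 bounds the pilot's cost and gives (3) for the next stage. If $d<kL^2$, then $\Phi(P)=0$ and the induction is complete. In that case the term $L^4\rho_n$ is never used and can be omitted from $\omega_n$.

Now let $d\ge kL^2$. Compare the selected pair $(\pi,w)$ with the pair of Lemma 6, applying Lemma 5 to both:
$$\Phi(\Delta_w)+\tfrac12\delta L\,g(\pi)\le\Phi(\Delta_{w'})+2\delta L\,g(\pi')+C\delta L\omega\lesssim L^{-2}\omega.$$
Hence $g(\pi)\lesssim L\omega$, and Lemma 4 gives $\operatorname{reg}(\pi)\lesssim L\omega$. Lemma 1(b) gives $\operatorname{tr}(M\Delta_w)\lesssim\omega/L$.

By Lemma 3, the second sketch is $\sqrt d\,JB_\perp+\Xi'$, where $\|\Xi'\|\lesssim\sqrt d$ with high probability. This sketch annihilates every $v$ orthogonal to the enlarged subspace, so $\|JBv\|\lesssim\|v\|$ for such $v$. Restricting the maximum in (5) to these vectors shows that $P_{\rm new}\preceq C\Delta_w$. Therefore
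$$\Phi(P_{\rm new})\le\operatorname{tr}(MP_{\rm new})\le C'\omega/L\le\omega_{2n},$$
and the next stage is good.

The failure events contribute negligible regret. Since $n\rho_n\le T\rho_T$, summing over stages gives
$$R_T\lesssim\sum_{\text{stages}}\big(L^5n\rho_n+L^{12}k\sqrt n\big)\lesssim L^6T\rho_T+L^{12}k\sqrt T.$$
For $d\ge kL^2$, Lemma 2 turns this into the oracle bound. For $d<kL^2$ the first term is absent. Appendix B proves the statement under Assumption 2. $\square$

*Proof of Corollary 1.* The quantities in items 1 and 2 are at least $R_T^\star$. For the others, insert $A=a^*$ in (1). Lemma 1(c) gives $T\rho_T\le\sqrt{Lr_TdT}$, and also $\operatorname{tr}M\le\sqrt L$. Since $M$ is supported on the row space of $B$, we get $T\rho_T\le\sqrt L\,d/\lambda_r$. $\square$

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

We first show that
$$\mathbb E\max_a\big(m_a+(1+1/L)e_a\big)\le W+2\Phi(\Delta)+T^{-2}.\tag{6}$$
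Condition on $m$, and let $a_0$ maximize $m_a$. Write $e_a-e_{a_0}=\sigma_a\langle v_a,\xi\rangle$, with $\xi$ standard Gaussian, $\|v_a\|=1$ and $0\le\sigma_a\le2$. The variable
$$h_s=\max_a\{s(e_a-e_{a_0})+m_a-m_{a_0}\}\ge0$$
has conditional mean $\mathbb E[\max_a(m_a+se_a)\mid m]-m_{a_0}$. Fix $x>0$ and set
$$\psi(\xi)=\max_{a:\sigma_a>0}\big\{\langle v_a,\xi\rangle-(x+m_{a_0}-m_a)/\sigma_a\big\}.$$
Then $h_1>x$ exactly when $\psi>0$. On $\mathcal E=\{\max_a|\langle v_a,\xi\rangle|\le\sqrt L\}$, the event $h_{1+1/L}>x$ implies $\psi>-L^{-1/2}$.

Translate $\xi$ by $L^{-1/2}v_a$, where $a$ is the smallest maximizer in $\psi$. The $a$th term rises by $L^{-1/2}$, and no term rises by more. The smallest maximizer is thus unchanged, so the map is an injective piecewise translation. On $\mathcal E$ it multiplies the Gaussian density by at least $e^{-1-1/(2L)}\ge1/3$. Hence
$$\mathbb P(h_{1+1/L}>x,\ \mathcal E)\le3\,\mathbb P(h_1>x).$$
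Integrate over $x$ and average over $m$. The complement of $\mathcal E$ contributes negligibly because $h_{1+1/L}\le4\max_a|\langle v_a,\xi\rangle|$. This proves (6).

Evaluating the maximum in (6) at $A$ gives
$$\mathbb Ee_A\le L\big(\operatorname{reg}(A)+2\Phi(\Delta)+T^{-2}\big).\tag{7}$$
Since $W-\mathbb Em_A=\operatorname{reg}(A)+\mathbb Ee_A$, the upper bound in (a) follows. The pairs $(m,-e)$ and $(m,e)$ have the same law, so $\mathbb E(m_A-e_A)\le W$. This rearranges to the lower bound in (a).

Next, $\mathbb E[X_1\mid X]=\Delta X$ gives $\mathbb Ee_{a^*}=\mathbb E\langle\Delta B_{a^*},X\rangle=\operatorname{tr}(M\Delta)$. Part (b) follows from $Z_{a^*}-\max_am_a\le e_{a^*}$ and (7).

For (c), apply Cauchy–Schwarz to $\mathbb E\langle\Delta B_{a^*},X\rangle$. We have $\mathbb E\|\Delta B_{a^*}\|^2\le\operatorname{tr}(S^*\Delta)$, and the expected maximum of $k$ squared standard Gaussians is at most $L$. $\square$

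### A.2 Proof of Lemma 2

Take a policy whose regret is at most $\epsilon T$ on every instance $(\mu,BO)$. Draw $O$ from Haar measure, and let $\mathcal D$ be all the data, including the policy's random seed. Set
$$\bar O=\mathbb E[O\mid\mathcal D],\qquad \Lambda=\mathbb E(O-\bar O)(O-\bar O)^\top=I-\mathbb E[\bar OO^\top].$$
Then $0\preceq\Lambda\preceq I$. For uniform $t\in[T]$, the pair $(OX_t,a_t)$ defines a choice $A$ with $\operatorname{reg}(A)\le\epsilon$. Put $S=S(A)$.

*Small regret forces accurate estimation.* Let $\bar\pi$ be the uniform mixture of the $T$ maps from contexts to arms that the policy used. It is a function of $\mathcal D$. Let $O'$ be a conditionally independent copy of $O$ given $\mathcal D$. The expected regret of $\bar\pi$ is at most $\epsilon$ under each of $O$ and $O'$.

With $\Delta=(O-O')(O-O')^\top/4$, the vector $(O+O')X/2$ has covariance $I-\Delta$. So the two regrets of $\bar\pi$ sum to at least $2\Phi(\Delta)$, and $\mathbb E\Phi(\Delta)\le\epsilon$. Since $\mathbb E\Delta=\Lambda/2$, Lemma 1(b) gives
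$$\operatorname{tr}(M\Lambda)\lesssim L(\epsilon+T^{-2}).\tag{8}$$

*The design limits the accuracy.* Fix $u,v$ in the row space of $B$. For a unit vector $v'\in\ker B$, let
$$\varphi=u^\top\bar OO^\top v'=u^\top(\bar O-O)O^\top v'.$$
The sum of $\mathbb E\varphi^2$ over an orthonormal basis of $\ker B$ is at most $u^\top\Lambda u$. As $\dim\ker B\ge d/2$, we can fix $v'$ with $\mathbb E\varphi^2\le2u^\top\Lambda u/d$.

Move $O$ along $e^{s\Psi}O$, where $\Psi=vv'^\top-v'v^\top$, holding the data fixed. At $s=0$ the derivative of $\varphi$ is $-u^\top\bar OO^\top v$. The derivative of the log-likelihood is
$$\ell=\sum_t\varepsilon_t\langle B_{a_t},v\rangle\langle v',OX_t\rangle.$$
The Haar integral of $\varphi$ times the likelihood does not depend on $s$. Differentiating it and then integrating over the data gives $\mathbb E[\varphi\ell]=u^\top(I-\Lambda)v$.

The summands of $\ell$ are martingale differences. Truncating $\langle v',OX_t\rangle^2$ at $L$ yields $\mathbb E\ell^2\le LT\,v^\top Sv+\|v\|^2$. Cauchy–Schwarz, together with $(u^\top\Lambda v)^2\le(u^\top\Lambda u)\|v\|^2$, now gives
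$$\langle u,v\rangle^2\lesssim L\,(u^\top\Lambda u)\ v^\top(I+TS/d)v.$$
Taking $v=(I+TS/d)^{-1}u$ shows that $u^\top(I+TS/d)^{-1}u\lesssim L\,u^\top\Lambda u$ on the row space. By (8),
$$\rho_T\le\epsilon+\operatorname{tr}\big[M(I+TS/d)^{-1}\big]\lesssim L^2(\epsilon+T^{-2}).\qquad\square$$

### A.3 Proof of Lemma 3

Write $PB_a=\|PB_a\|u_a$ with a unit vector $u_a\in V^\perp$. Condition on all $z_t$, $a_t$, $\varepsilon_t$ and $\langle u_{a_t},X_t\rangle$. This fixes the coefficients $c_t$. The components of $PX_t$ orthogonal to $u_{a_t}$ remain independent standard Gaussians, and so are the components of the $Y_a$ orthogonal to $u_a$.

Along $u_a$, we claim that $\big|\langle Y_a,u_a\rangle-s_a\|PB_a\|\big|\lesssim\sqrt L$ with high probability. This is immediate if $s_a\le1$. Otherwise $np_a>L^2$. With high probability, $n_a\ge np_a/2$ and all $|y_t|$ and $|m_a(z_t)|$ are at most $\sqrt L$. Then $\sum c_t^2\le2/L$, so no reset occurs.

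Given the $z_t$ and $a_t$, the variables $y_t\langle u_a,X_t\rangle$ on the rounds of arm $a$ are independent. They have mean $\|PB_a\|$ and sub-exponential norm $\lesssim\sqrt L$. By Bernstein's inequality, their average deviates by $\lesssim L/\sqrt{n_a}$ with high probability. Multiplying by $s_a\le\sqrt{2n_a}/L$ and adding the artificial noise proves the claim.

After adjoining an independent Gaussian coordinate along each $u_a$, we can write $\Xi=G+G'$. Here $G$ has i.i.d. $N(0,P)$ rows, and with high probability every row of $G'$ has norm $\lesssim\sqrt L$.

For $i\le j$, the singular values of an $i\times j$ standard Gaussian matrix lie in $\sqrt j\pm(\sqrt i+x)$, except with probability $2e^{-x^2/2}$ [4, Theorem II.13]. This gives the first two bounds. Apply it also to each set $\mathcal I$ of rows with $x=\sqrt{|\mathcal I|L}$. A union bound gives
$$\|N_{\mathcal I\mathcal I}\|\lesssim\sqrt{|\mathcal I|Ld}\qquad\text{for all }\mathcal I\subseteq[k],$$
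which includes the third bound.

For the last bound, use the standard decomposition of $x$ into blocks $x_{(i)}$ of size $2^i$, in decreasing order of magnitude. Then
$$|x^\top Nx|\lesssim\sqrt{Ld}\,\Big(\sum_i2^{i/2}\|x_{(i)}\|\Big)\Big(\sum_j\|x_{(j)}\|\Big).$$
For $i\ge1$ we have $2^{i/2}\|x_{(i)}\|\le2\|x_{(i-1)}\|_1$, so the first sum is $\lesssim\|x\|_1$. The second is at most $\sqrt L\|x\|_2$. $\square$

### A.4 Proof of Lemma 4

*Cost and coverage.* Define
$$b_a(z)=\frac1{p_a(\pi^\circ)}+\frac{z^\top\Sigma_a(\pi^\circ)^{-1}z}{q},\qquad\operatorname{cov}(A)=\mathbb Eb_A.$$
Then $\operatorname{cov}(\pi^\circ)=2k$. The pilot follows $\pi^\circ$ with probability at least $1/2$, so $\sum_ap_a(A)/\nu_a\le2\operatorname{cov}(A)$. First-order optimality of $\pi^\circ$ gives, for every choice,
$$g^-(\pi^\circ)+\tau\big(\operatorname{cov}(A)-\operatorname{cov}(\pi^\circ)\big)\le g^-(A).\tag{9}$$
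Taking $A$ greedy for $\hat m^-$ and using (3), we obtain
$$\operatorname{reg}(\pi^\circ)\lesssim\omega+\alpha_n\lesssim\omega.\tag{10}$$
Uniform exploration adds at most $k^2L^{9/2}/n\le\omega$. From (9), (3) and $q\lesssim kL^2$, we also get
$$\frac{k+q+\operatorname{cov}(A)}{\sqrt n}\lesssim L^{-9}\big(\operatorname{reg}(A)+\omega\big).\tag{11}$$

*Accuracy.* The pilot's matrices $\Sigma_a$ satisfy $\Sigma_a\succeq\Sigma_a(\pi^\circ)/2$ and $\Sigma_a\succeq(kL^4/n)I$. Truncating to $\|z\|^2\le qL$ changes them negligibly. After truncation, $z^\top\Sigma_a^{-1}z\lesssim n/L$.

We use the matrix Chernoff bound [18]. If independent positive semidefinite $q\times q$ matrices have norm at most $b$, and their means sum to at least $xI$, then their sum is at least $xI/2$ except with probability $qe^{-x/(8b)}$. After whitening, this shows that every arm's design matrix is at least $n\Sigma_a/4$ with high probability.

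Given the design, the regression noises are independent centered Gaussians of variance at most $2$. Thus $\hat m_a(z)-m_a(z)$ is centered Gaussian with variance at most
$$8z^\top\Sigma_a^{-1}z/n\le\min\{16qb_a(z)/n,\ \|z\|^2\}.$$
Integrate its tail over a fresh $z$, and apply Markov's inequality over the data. With high probability,
$$|\hat m_a(z)-m_a(z)|\le\sqrt{Lqb_a(z)/n}+\zeta(z)\quad\text{for all }a\text{ and }z,\tag{12}$$
where $\zeta\ge0$ has negligible mean. By (11),
$$\mathbb E|\hat m_A-m_A|\le\sqrt{Lq\operatorname{cov}(A)/n}+T^{-2}\lesssim L^{-8}\big(\operatorname{reg}(A)+\omega\big).\tag{13}$$
For large $C_0$, this is (4) with $c=0$.

*Consequence of (4).* Subtracting $c$ from every coordinate of $\hat m$ does not change $g$, so assume $c=0$. Put $r(A)=W-\mathbb Em_A$. Its minimum over $A$ is $\Phi(P)\le\omega$. By (4) and Lemma 1(a),
$$|\mathbb E\hat m_A-W+r(A)|\le\delta(2r(A)+\omega).$$
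Maximizing over $A$ gives $|\mathbb E\max_a\hat m_a-W|\le2\omega$. Hence
$$r(A)/2-3\omega\le g(A)\le2r(A)+3\omega.$$
Lemma 1(a) now gives (3) for $g$, with an absolute constant that does not depend on $C_1$. Take $C_1$ to be twice that constant. $\square$

### A.5 Proof of Lemma 5

Lemma 3 and (2) give
$$\|\Pi\Xi^\top\Omega\|\lesssim\sqrt{kL\|w\|_\infty/d}\le\delta,\qquad \|\Omega N\Omega\|\lesssim L\sqrt{\|w\|_1\|w\|_\infty/d}\le\delta.$$
Expand
$$\widehat\Gamma=\Gamma+B_\perp\Xi^\top D^{-1}+D^{-1}\Xi B_\perp^\top+D^{-1}ND^{-1}.$$
Since $H\succeq I$ and $\|H^{-1/2}JB_\perp\|\le1$, the matrix $H^{-1/2}(I+J\widehat\Gamma J)H^{-1/2}$ is within $O(\delta)$ of $I$. Its inverse square root $U$ therefore satisfies $\|U-I\|\lesssim\delta$.

We can realize $\eta$ as $\widehat\Gamma JH^{-1/2}U\xi$ with $\xi\sim N(0,I_k)$. Then
$$\eta=B_\perp Q\xi+B_\perp Q'\xi+D^{-1}F\xi,$$
where
$$Q'=Q(U-I)+\Pi\Xi^\top\Omega H^{-1/2}U,\qquad F=(\Xi\Pi Q+N\Omega H^{-1/2})U.$$
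Here $\|Q'\|\lesssim\delta$. By Lemma 3, every row of $F$ has norm $\lesssim\sqrt{L(k+\|w\|_1)}$.

Couple $\xi$ to the context by writing $PX=Q\xi+X_1$, with $X_1\sim N(0,\Delta_w)$ independent of $(z,\xi)$. For $A$ a function of $(z,\xi)$,
$$\mathbb E(m+B_\perp Q\xi)_A=W-\operatorname{reg}(A).$$
The least regret among these choices is $\Phi(\Delta_w)$, and $\Phi(\Delta_w)\le\Phi(P)\le\omega$.

Three errors separate this value from $\mathbb E(\hat m+\eta)_A-c$. The first is bounded by (4). For the second, the vectors $\pm B_\perp Q'\xi/\|Q'\|$ are independent of $m$ and have covariance at most $\Gamma$. Jensen's inequality gives $\mathbb E\max_a(m\pm B_\perp Q'\xi/\|Q'\|)_a\le W$. So, by Lemma 1(a),
$$|\mathbb E(B_\perp Q'\xi)_A|\le\|Q'\|(W-\mathbb Em_A)\lesssim\delta L\big(\operatorname{reg}(A)+\omega\big).$$
For the third, use Cauchy–Schwarz, $\mathbb Es_A^{-2}\le2L^2\operatorname{cov}(A)/n$, $\|w\|_1\le2\operatorname{cov}(\pi)$ and (11):
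$$|\mathbb E(D^{-1}F\xi)_A|\lesssim L^2\sqrt{\frac{\operatorname{cov}(A)(k+\|w\|_1)}n}\lesssim L^{-7}\big(\operatorname{reg}(A)+\operatorname{reg}(\pi)+\omega\big).\tag{14}$$

The total error is $\lesssim\delta L(\operatorname{reg}(A)+\omega)+\delta\operatorname{reg}(\pi)$. Its coefficient on $\operatorname{reg}(A)$ is less than one. Maximizing over $A$ and using $\operatorname{reg}(\pi)\lesssim g(\pi)+\omega$ proves the lemma. $\square$

### A.6 Proof of Lemma 6

The optimal experiment may violate (2). We cap its weights and show that the information lost has low rank.

Let $A$ be an equal mixture of $a^*$ and a minimizer of (1), and put $p_a=p_a(A)$. Then $\operatorname{reg}(A)\le\omega$. Let $\pi'$ be a rule having the same joint law with $z$. Lemma 4 gives $g(\pi')=g(A)\lesssim L\omega$. Define
$$\sigma=k+\sum_a\frac{p_a}{\nu_a},\qquad\kappa=\frac d{L^{10}\sigma},\qquad w'_a=\min\Big\{\frac{p_a}{\nu_a},\kappa\Big\}.$$
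The pair $(\pi',w')$ is feasible, and at most $\sigma/\kappa$ arms are capped.

With $\theta=n/(L^2d)$, these weights give $J_{aa}^2=\theta\min\{p_a,\kappa\nu_a\}$. Put
$$\Delta_0=(I+\theta S(A))^{-1},\qquad\Delta_1=(I+B^\top J^2B)^{-1},\qquad\Delta=\Delta_1-\Delta_0.$$
By (5), $\Delta_{w'}\preceq\Delta_1$. By the choice of $A$,
$$\operatorname{tr}(M\Delta_0)\le2L^2\rho_n\le2L^{-2}\omega.$$
Moreover, $0\preceq\Delta\preceq\Delta_1$ and $\operatorname{rank}\Delta\le\sigma/\kappa$. For the uncapped arms this gives
$$\sum_{a\text{ uncapped}}p_aB_a^\top\Delta B_a\le\theta^{-1}\operatorname{tr}(\Delta\Delta_1^{-1})\le\frac\sigma{\theta\kappa}.$$
A capped arm has $B_a^\top\Delta B_a\le B_a^\top\Delta_1B_a\le1/(\theta\kappa\nu_a)$. So the capped arms also contribute at most $\sigma/(\theta\kappa)$. Since $p_a(a^*)\le2p_a$,
$$\operatorname{tr}(S^*\Delta)\le4L^{12}\sigma^2/n.\tag{15}$$
Lemma 1(c), together with $\sigma\le k+2\operatorname{cov}(A)$ and (11), yields
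$$\operatorname{tr}(M\Delta)\le2L^{13/2}\sigma/\sqrt n\lesssim L^{-2}\omega.\tag{16}$$
Finally, $\Phi(\Delta_{w'})\le\operatorname{tr}(M\Delta_0)+\operatorname{tr}(M\Delta)\lesssim L^{-2}\omega$. $\square$

## B Theorem 1 under Assumption 2

Put $\Theta=\beta^7L^{23}$, and repeat the induction with
$$\omega_n=L^4\rho_n+\min\{\alpha_n,\Theta/n\}.$$
We still have $\omega_{n_1}\ge\sqrt L$ and $\omega_{2n}\ge\omega_n/2$. This level also absorbs uniform exploration and all negligible terms. If $\omega\ge\alpha_n$, the earlier proof applies.

Suppose then that $\omega<\alpha_n$. This forces $\Theta/n\le\omega$ and $\alpha_n<L^{22}k^2/\Theta$. It also forces $\beta^7\le k\sqrt T$, so powers of $\beta$ preserve negligibility. The inequality $\omega\ge\alpha_n$ was needed only for the final bounds in (10), (13), (14) and (16), which we now replace.

The margin condition gives $\mathbb P(A\ne a^*)\le\beta x+\operatorname{reg}(A)/x$ for all $x>0$, and hence $\mathbb P(A\ne a^*)\le2\sqrt{\beta\operatorname{reg}(A)}$. Say that a random vector $\chi$ has *size* $h$ if $\mathbb E(\max_a|\chi_a|-h)_+$ is negligible. For such a vector,
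$$|\mathbb E(\chi_A-\chi_{A'})|\lesssim h\sqrt{\beta\big(\operatorname{reg}(A)+\operatorname{reg}(A')\big)}+T^{-2}.\tag{17}$$

The first bound in (10) still gives $\operatorname{reg}(\pi^\circ)\lesssim\alpha_n$. Thus $\mathbb P(\pi^\circ\ne a^*)\le1/(2\beta)$, and so $p_a(\pi^\circ)\ge1/(2\beta)$ for all $a$. Every unit vector $v$ satisfies $\mathbb P(|\langle v,z\rangle|\le x)\lesssim x$, which implies $\lambda_{\min}(\Sigma_a(\pi^\circ))\gtrsim\beta^{-3}$. It follows that $b$ has size $O(\beta^3L)$. Also $\sigma\lesssim\beta$, and $\|w\|_1\lesssim\beta$ for feasible $w$.

*Replacing (10).* Let $A$ be greedy for $\hat m^-$, so that $\operatorname{reg}(A)\lesssim\omega$. By (9), (17) and (3),
$$g^-(\pi^\circ)\lesssim\tau\beta^3L\sqrt{\beta\big(g^-(\pi^\circ)+\omega\big)}+\omega.$$
Therefore $\operatorname{reg}(\pi^\circ)\lesssim\omega+\beta^7L^{22}/n\lesssim\omega$.

*Replacing (13).* By (12), $\hat m-m$ has size $O(\beta^2L^2/\sqrt n)$. Inequality (17) with $A'=a^*$ gives (4) with $c=\mathbb E(\hat m_{a^*}-m_{a^*})$.

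*Replacing (14).* The vector $\chi=D^{-1}F\xi$ has size $O(\beta L^2/\sqrt n)$. Let $A'$ maximize $m_a$. Then $\mathbb E\chi_{A'}=0$ and $\operatorname{reg}(A')=\Phi(P)\le\omega$. So (17) gives $|\mathbb E\chi_A|\lesssim L^{-7}(\operatorname{reg}(A)+\omega)$.

*Replacing (16).* By (15) and $p_a(a^*)\ge1/\beta$, every arm has $B_a^\top\Delta B_a\lesssim L^{12}\beta^3/n$. In the notation of Lemma 1 for this $\Delta$, the vector $e$ has size $h$ with $h^2\lesssim L^{13}\beta^3/n$. Let $A'$ maximize $(\mu+BX_0)_a$. Then $\mathbb Ee_{A'}=0$ and $\operatorname{reg}(A')=\Phi(\Delta)\le\operatorname{tr}(M\Delta)$. Hence
$$\operatorname{tr}(M\Delta)=\mathbb E(e_{a^*}-e_{A'})\lesssim h\sqrt{\beta\operatorname{tr}(M\Delta)}+T^{-2},$$
which gives $\operatorname{tr}(M\Delta)\lesssim L^{13}\beta^4/n\lesssim L^{-2}\omega$.

The induction now closes as before. Summing $nL\omega_n$ over the stages gives $R_T\lesssim L^6T\rho_T+L^2\Theta$. The first term is again absent when $d<kL^2$, and otherwise Lemma 2 applies. $\square$

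## C Proof of Theorem 2

Let $h=\lfloor k/3\rfloor$, and write the first $2h$ coordinates of the context as $x=(x',x'')\in\mathbb R^h\times\mathbb R^h$. For $u_1,\dots,u_h\in\{\pm h^{-1/2}\}^h$, take $3h$ arms with mean rewards
$$\tfrac12\big(x'_i\pm\epsilon\langle u_i,x''\rangle\big)\quad\text{and}\quad\tfrac12x''_i,\qquad i\in[h].$$
Any remaining arms copy the last one. Set $\epsilon=c_0h/\sqrt{T\log(2h)}$ for a small absolute constant $c_0$.

*Every policy has large regret.* Draw all signs independently and uniformly. Let $\hat u_i$ be the posterior mean of $u_i$ before a given round. Comparing with the instance $\epsilon=0$ by the chain rule, the mutual information between the signs and the data is $\lesssim T\epsilon^2\log(2h)$. Pinsker's inequality and the independence of the signs give
$$\frac1h\sum_i\mathbb E\|\hat u_i\|^2\lesssim\frac{T\epsilon^2\log(2h)}{h^2}=c_0^2.$$

Let $i^*$ index the largest coordinate of $x$. Twice the optimal reward is at least
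$$x_{i^*}+\epsilon\mathbf 1\{i^*\le h\}|\langle u_{i^*},x''\rangle|.$$
Khintchine's inequality gives $\mathbb E_{u_i}|\langle u_i,x''\rangle|\ge\|x''\|/\sqrt{2h}$. Also $\mathbb P(i^*\le h)=1/2$, and $\|x''\|\gtrsim\sqrt h$ with probability at least $3/4$. So the second term has mean at least $c_1\epsilon$ for an absolute $c_1>0$.

Twice the posterior mean reward of any arm is at most
$$x_{i^*}+\epsilon\mathbf 1\{i^*\le h\}|\langle\hat u_{i^*},x''\rangle|+\epsilon\|x\|\,\mathbf 1\{\text{the top two coordinates are within }\epsilon\|x\|\}.$$
By symmetry, $\mathbb P(i^*=i\mid x'')\le1/h$ for $i\le h$. So the middle term has mean at most $\epsilon h^{-1}\sum_i\mathbb E\|\hat u_i\|\lesssim c_0\epsilon$. The last term has mean at most $C(k)\epsilon^2$. For small $c_0$ and large $T$, each round therefore has Bayes regret $\gtrsim\epsilon$. The total is $\gtrsim k\sqrt{T/\log k}$.

*The oracle has small regret.* The oracle can write the parameter matrix as $B_0O$. Here $B_0\in\mathbb R^{k\times2h}$ is the known coefficient matrix above, and $O\in\mathbb R^{2h\times d}$ has orthonormal rows. In epochs of doubling length, it acts greedily for $B_0\widehat O$, where the estimate $\widehat O$ also has orthonormal rows.

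Let $M_0$ be the matrix $M$ of the instance $(0,B_0)$. Since $\mathbb E[OX\mid\widehat OX]=O\widehat O^\top\widehat OX$, the regret per round is exactly
$$\operatorname{tr}\big[M_0(I-O\widehat O^\top)\big]=\tfrac12\operatorname{tr}\big[M_0(O-\widehat O)(O-\widehat O)^\top\big]\le C(k)\|O-\widehat O\|^2.$$

The vector $\widehat OX$ is standard Gaussian. For small $\epsilon$, each of the first $3h$ arms is therefore played with probability at least $c(k)>0$. By Gaussian anti-concentration, its design has second-moment matrix at least $c'(k)I$.

After an epoch of length $n$, estimate these rows by least squares and apply the pseudoinverse of the corresponding rows of $B_0$, whose norm is at most $C(k)$. Then project to the nearest matrix with orthonormal rows. By Chebyshev's inequality, some normalized design matrix has an eigenvalue below $c'(k)/2$ with probability at most $C(k,d)/n$. Since $\|\widehat O-O\|\le2$ always, we get $\mathbb E\|\widehat O-O\|^2\le C(k,d)/n$. Each epoch thus costs at most $C(k,d)$, and $R_T^\star\le C(k,d)\log T$. $\square$

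## References

[1] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

[2] H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 68(1), 2020.

[3] Y. Chen, S. S. Du, and K. Jamieson. Active multi-task representation learning. arXiv:2202.00911, 2022.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[5] B. Efron and C. Morris. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 59(2), 1972.

[6] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

[7] A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 3(1), 2013.

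[8] N. Hamidi, M. Bayati, and K. Gupta. Personalizing many decisions with high-dimensional covariates. In *NeurIPS*, 2019.

[9] B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. In *AISTATS*, 2020.

[10] Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. In *ICML*, 2024.

[11] W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111, 2019.

[12] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. In *NeurIPS*, 2023.

[13] Z. Li, L. Ratliff, H. Nassif, K. Jamieson, and L. Jain. Instance-optimal PAC algorithms for contextual bandits. In *NeurIPS*, 2022.

[14] C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

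[15] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

[16] D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

[17] P. Singhvi, Y. Zou, and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[19] M. Valko, R. Munos, B. Kveton, and T. Kocák. Spectral bandits for smooth graph functions. In *ICML*, 2014.

[20] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *COLT*, 2023.

[21] M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.
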